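# How Closely Can Itemset Frequencies Approximate the Distance between Data Sets?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Constrained Minimum (CM) distance of Tatti is proportional to the $L_2$ distance between empirical distributions when all itemsets are used as features. We study the distortion caused by using only $N$ itemsets. The data sets have $K$ binary items, and their empirical distributions differ in at most $M$ points. Let $L=\lfloor\log_2M\rfloor$ and $s=3L+\log_2\big(N/\binom KL\big)$. The distortion is infinite unless all itemsets of size at most $L$ are used. From this threshold on, we prove that every choice of itemsets and of a Mahalanobis matrix has distortion at least $(K/(32s))^{L/2}$. We also show that the CM distance of an explicit antimonotonic family attains this bound up to a factor depending only on $M$. If $N/\binom KL\ge M^c\log_2^2K$ for an absolute constant $c$, then a random antimonotonic family attains it up to a factor polynomial in $M$.

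## 1. Introduction

Our problem is the following: Two binary data sets with $K$ items are to be compared through the frequencies of $N$ itemsets, chosen in advance. How well can the result agree with the $L_2$ distance between their empirical distributions?

The question comes from the work of Tatti (2007) on the CM distance. With all $2^K-1$ itemsets, the CM distance is proportional to the $L_2$ distance, and Tatti uses this identity as an axiom for characterising the CM distance. With an antimonotonic subfamily, it can be evaluated in linear time from parity frequencies. This leaves open how much of the identity survives in a subfamily, and which subfamily is the best. It also leaves open whether some other Mahalanobis distance would do better.

Any proper subfamily gives distance $0$ to some pair of different distributions, so the pairs must be restricted. We consider pairs whose empirical distributions differ in at most $M$ points. For example, the pair may consist of two versions of an arbitrarily large database in which at most $M/2$ transactions have been replaced. We measure the quality of a distance by its *distortion*, that is, the factor by which its ratio to the $L_2$ distance varies over these pairs.

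Consider, for instance, $K=1000$ items and all itemsets of size one or two. The data sets $\{00,11\}$ and $\{01,10\}$, padded with zeros, have $L_2$ distance $1$ and CM distance $2$. Two single transactions that disagree on $500$ items have $L_2$ distance $\sqrt2$ and CM distance about $1001$. Hence the distortion exceeds $350$ already for $M=4$. We will see that no reweighting of these features brings it below $350$, and that more itemsets help only through the logarithm of their number.

More precisely, let $L=\lfloor\log_2M\rfloor$, and assume that $N$ is large enough for finite distortion to be possible. We show that the best distortion is
$$
\left(\frac{K}{3L+\log_2\big(N/\binom KL\big)}\right)^{L/2}
$$
up to a factor depending only on $M$. The lower bound holds for every Mahalanobis distance, and the upper bound is attained by the CM distance. The factor is always at most $M^{O(\log M)}$, and it is polynomial in $M$ once $N/\binom KL\ge M^c\log_2^2K$ for an absolute constant $c$.

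Section 2 contains the definitions. We state the lower bound in Section 3 and construct the matching families in Section 4. Section 5 compares the results with earlier work, and Section 6 discusses their limits. All proofs are in the Appendix.

## 2. The Distortion of a Distance

We first recall the distances that we study, and then define their distortion.

### 2.1 Distances Based on Itemsets

The sample space is $\Omega=\{0,1\}^K$ with $K\ge2$, and its coordinates are called *items*. An *itemset* is a non-empty set of items. As a feature, it equals $1$ when all of its items equal $1$, and $0$ otherwise. A *generalised itemset* may also require some of its items to equal $0$. A family of itemsets is *antimonotonic* if it is closed under taking non-empty subsets.

A *data set* is a finite non-empty multiset of points of $\Omega$. Given two data sets with empirical distributions $p_1$ and $p_2$, we write $f=p_1-p_2$. The norm $\|\cdot\|$ is Euclidean, and logarithms are to base $2$.

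Let $S:\Omega\to\mathbb R^N$ be a feature function, and let $\theta_i$ be its average over the data set $D_i$. A distance is of *Mahalanobis type* if
$$
d(D_1,D_2)^2=(\theta_1-\theta_2)^TA(\theta_1-\theta_2)
$$
for a fixed positive semidefinite matrix $A$. For the CM distance, $A$ is the inverse of the covariance matrix of $S$ under the uniform distribution.

For a set $B$ of items, define
$$
\chi_B(\omega)=(-1)^{\sum_{i\in B}\omega_i},\qquad \hat f(B)=\sum_{\omega\in\Omega}f(\omega)\chi_B(\omega).
$$
Tatti (2007, Section 3.1) shows that the CM distance of an antimonotonic family $\mathcal F$ satisfies
$$
d_{CM}(D_1,D_2\mid\mathcal F)^2=\sum_{B\in\mathcal F}\hat f(B)^2. \tag{1}
$$
The formula printed there differs by a constant factor, because the variance $1/4$ of a parity function is given as $1/2$. Constant factors do not affect distortion. If $\mathcal F$ contains every itemset, then the right side of Eq. 1 equals $2^K\|f\|^2$.

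### 2.2 The Definition

Fix an integer $M$ with $2\le M\le2^K$, and set $L=\lfloor\log M\rfloor$. A function is *$M$-sparse* if it is non-zero in at most $M$ points. The *distortion* $\delta_M(d)$ is the smallest $\delta$ for which there is $\alpha>0$ such that
$$
\alpha\|f\|\le d(D_1,D_2)\le\delta\alpha\|f\|
$$
whenever $f=p_1-p_2$ is $M$-sparse. If there is no such $\delta$, then the distortion is infinite.

**Example 1.** Let $G$ be an itemset of size at most $L$, and consider the vectors that vanish outside $G$. Put those with an even number of ones into $D_1$ and the others into $D_2$. Then $f$ is $M$-sparse, and $G$ is the only itemset whose frequencies differ in the two data sets. This example is standard (see Kahle, 2010).

By Example 1, a family with finite distortion has at least
$$
N_0=\sum_{j=1}^L\binom Kj
$$
itemsets. For $N_0\le N<2^K$ we define
$$
R=N\Big/\binom KL,\qquad s=3L+\log R .
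$$

## 3. The Lower Bound

We begin with features of bounded size.

**Theorem 1.** *Let $L\le r\le K$, and let $d$ be a distance of Mahalanobis type whose features are generalised itemsets of size at most $r$. Then*
$$
\delta_M(d)^2\ge2^{-L}\binom KL\Big/\binom rL\ge\left(\frac K{2r}\right)^L .
$$

For $K=1000$, $M=4$ and $r=2$, the first bound gives $\delta_M(d)>353$, as claimed in the introduction.

A general family may contain very large itemsets, and the matrix $A$ may give them very large weights. Our main lower bound says that this gains little: the number $s$ takes the place of $r$.

**Theorem 2.** *Let $N_0\le N<2^K$, and let $d$ be a distance of Mahalanobis type whose features are at most $N$ generalised itemsets. Then*
$$
\delta_M(d)\ge\left(\frac K{32s}\right)^{L/2}\ge M^{-5/2}\left(\frac Ks\right)^{L/2}.
$$

**Corollary 3.** *If a distance of Mahalanobis type uses $N$ itemsets and has distortion at most $M^\gamma$, where $\gamma\ge0$, then $\log(N+1)\ge K/2^{7+4\gamma}$.*

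Thus even a distortion polynomial in $M$ requires exponentially many itemsets.

## 4. Optimal Feature Selection

We now show that the CM distance matches Theorem 2. The first construction is explicit and covers every $N$ from $N_0$ on. The second is random and has a much better dependence on $M$.

Both analyses use marginals. For a set $U$ of items, the *marginal* $f_U$ is the function on $\{0,1\}^U$ obtained by summing $f$ over the values of the other items. If $f$ is $M$-sparse, then so is $f_U$. In that case Parseval's identity and the Cauchy–Schwarz inequality give
$$
\sum_{B\subseteq V}\hat f(B)^2=2^{|V|}\|f_V\|^2,\qquad
\|f_U\|^2\le M\|f_V\|^2,\qquad
\hat f(U)^2\le M\|f_V\|^2 \tag{2}
$$
for all $U\subseteq V$.

### 4.1 Block Families

Split the items into blocks whose sizes differ by at most one. The *block family* consists of all itemsets that meet at most $L$ blocks. It is antimonotonic.

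**Theorem 4.** *For every $N$ with $N_0\le N<2^K$ there is a block family of at most $N$ itemsets whose CM distance has distortion at most $M^{L+6}(K/s)^{L/2}$.*

**Corollary 5.** *Fix $M$. For $N_0\le N<2^K$, the best distortion of a distance of Mahalanobis type with at most $N$ itemsets is $\Theta\big((K/s)^{L/2}\big)$, where the constants depend only on $M$.*

**Example 2.** A common choice is to use all itemsets of size at most $r$. Fix $M$ and $r>L$, and let $K$ grow. By Theorem 1, this choice has distortion $\Omega(K^{L/2})$ for every matrix $A$. Here $s=\Theta(\log K)$, so a block family with no more itemsets has distortion $O\big((K/\log K)^{L/2}\big)$. Taking the smallest itemsets first is therefore suboptimal by an unbounded factor.

### 4.2 Unions of Random Cubes

The factor $M^{L+6}$ in Theorem 4 exceeds the main term when $M^2\ge K$. To remove it, we need to know how much of a sparse function is visible in a random marginal. The following lemma is the starting point.

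**Lemma 6.** *Let $f$ be $M$-sparse, and let $U$ contain each item independently with probability $1/2$. Then $\operatorname E\|f_U\|^2\ge\|f\|^2/M$.*

Equality holds in Example 1 when $M=2^{|G|}$.

We call a function *narrow* if it is $M$-sparse and all points of its support vanish outside one set of at most $M$ items. The analysis of sparse functions reduces to narrow ones, and for these we can prescribe the size of the marginal.

**Lemma 7.** *Let $g$ be narrow, let $t$ be an integer with $12L\le t\le K$, and let $U$ be a uniformly random set of $t$ items. Then*
$$
\operatorname E\|g_U\|^2\ge M^{-14}(t/K)^L\|g\|^2 .
$$

Our family consists of all non-empty subsets of independent random sets $U_1,\dots,U_J$, each having $\Theta(s)$ items.

**Theorem 8.** *There is an absolute constant $c$ with the following property. If $N_0\le N<2^K$ and $R\ge M^c\log^2K$, then there is an antimonotonic family of at most $N$ itemsets whose CM distance has distortion at most $M^{14}(K/s)^{L/2}$.*

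In this range, Theorems 2 and 8 place the best distortion between $M^{-5/2}(K/s)^{L/2}$ and $M^{14}(K/s)^{L/2}$, uniformly in $K$, $M$ and $N$.

## 5. Related Work

We know of no earlier bounds on the distortion as a function of the number of itemsets. Table 1 summarises what follows from the closest results.

| Source | Number of itemsets | Distortion |
|---|---|---|
| Tatti (2007) | $2^K-1$ | $1$ |
| Kahle (2010) | $N_0$ | finite |
| Method of Wigderson and Yehudayoff (2012) | $N_0$ | $\le M^{O(L)}K^{L/2}$ |
| Theorem 2 | $N\ge N_0$ | $\ge M^{-5/2}(K/s)^{L/2}$ |
| Theorem 4 | $N\ge N_0$ | $\le M^{L+6}(K/s)^{L/2}$ |
| Theorem 8 | $N\ge M^c\binom KL\log^2K$ | $\le M^{14}(K/s)^{L/2}$ |

Table 1: Bounds on the distortion for $N<2^K$. The upper bounds are for the CM distance. The lower bound is for all distances of Mahalanobis type.

### 5.1 Marginals of Sparse Distributions

Kahle (2010, Lemma 9) proves that a non-zero function whose marginals of order $L$ vanish has at least $2^L$ positive and $2^L$ negative values. This identifies the threshold $N_0$ but gives no bound on the distortion.

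Quantitative statements of this kind arise in population recovery. Wigderson and Yehudayoff (2012) identify the points of a support of size $M$ by $\log M$ coordinates each, at a cost of $M^{O(\log M)}$. The claim in our proof of Theorem 4 is a version of their partial identification argument. Lovett and Zhang (2015) and De, Saks and Tang (2016) improve the cost of recovery at a fixed noise rate to $M^{O(\log\log M)}$ and $M^{O(1)}$, respectively. Their test functions depend on the support, whereas our features and matrix must serve all supports at once.

Kasiviswanathan et al. (2010) bound the smallest singular value of a matrix of conjunctions evaluated on random transactions. Our transactions are arbitrary.

### 5.2 Embeddings and Restricted Isometries

Small distortion is the restricted isometry property of Candès and Tao (2005), required only for vectors that sum to zero. Theorem 2 thus bounds the quality of any measurement matrix whose rows lie in the span of $N$ conjunctions.

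For $L=1$, the proof of Theorem 1 is the classical comparison of short and long distances in the cube, which goes back to Enflo (1969). We use differences of order $L$ in place of edges. For Theorem 2 we combine these with random restrictions, a standard tool of circuit complexity (Furst, Saxe and Sipser, 1984).

## 6. Conclusions and Discussion

We asked how well $N$ itemsets can reproduce the distance given by all itemsets. For distributions that differ in at most $M$ points, and for $N\ge N_0$, the best distortion is $(K/s)^{L/2}$ up to a factor depending only on $M$. Apart from that factor, nothing is gained by changing the Mahalanobis matrix, by dropping antimonotonicity, or by allowing negated items.

Both hypotheses of the lower bound are needed. The distance $\max_{|B|\le L}|\hat f(B)|$ uses only $N_0$ itemset frequencies but is not of Mahalanobis type. By the claim in Appendix A.3 and Fourier inversion, its distortion is at most $M(2M)^L$ for every $K$. On the other hand, $O(KM^2)$ parity features forming a $1/(2M)$-biased set (see Naor and Naor, 1993) give a distance of Mahalanobis type with distortion at most $\sqrt3$.

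Some gaps remain. For $N_0\le N<M^c\binom KL\log^2K$, our bounds differ by a factor $M^{O(\log M)}$, and we do not know whether a polynomial factor is possible there. The constant $c$ given by our proof is large, and the family in Theorem 8 is not explicit. Finally, the bounds concern the worst pair of data sets, so features tailored to a small collection of data sets may do better on that collection.

## Appendix A.

### A.1 Proof of Theorem 1

We work on a general subcube, since the same computation is needed for Theorem 2. Assume that $\alpha>0$ and that $\alpha\|f\|\le d(D_1,D_2)\le\delta\alpha\|f\|$ whenever $f$ is $M$-sparse. Set $\phi(\omega)=A^{1/2}S(\omega)$, so that
$$
d(D_1,D_2)=\Big\|\sum_\omega f(\omega)\phi(\omega)\Big\| .
$$
Let $\Omega'$ be a subcube in which the items of a set $U$ are free and the other items have fixed values. On $\Omega'$ we expand $\phi=\sum_{B\subseteq U}c_B\chi_B$, where the coefficients $c_B$ are vectors.

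First, let $\omega$ and $\omega'$ be independent uniform points of $\Omega'$. The data sets $\{\omega\}$ and $\{\omega'\}$ have a $2$-sparse difference with $\|f\|^2\le2$. Hence
$$
\sum_{B\ne\emptyset}\|c_B\|^2=\tfrac12\operatorname E\|\phi(\omega)-\phi(\omega')\|^2\le\delta^2\alpha^2. \tag{3}
$$

Next, let $G\subseteq U$ have $L$ items, and let $\omega\in\Omega'$. Consider the $2^L$ vectors that agree with $\omega$ outside $G$. Put those with $\chi_G=1$ into $D_1$ and the others into $D_2$. Then $f=2^{1-L}\chi_G$ on these vectors and $f=0$ elsewhere. Thus $f$ is $M$-sparse, $\|f\|^2=4\cdot2^{-L}$, and
$$
d(D_1,D_2)=2\Big\|\sum_{G\subseteq B\subseteq U}c_B\chi_{B\setminus G}(\omega)\Big\| .
$$
Squaring and averaging over $\omega$ gives
$$
\sum_{G\subseteq B\subseteq U}\|c_B\|^2\ge2^{-L}\alpha^2. \tag{4}
$$

Call $G$ *$r$-good* if every $B\supseteq G$ with $c_B\ne0$ has at most $r$ items. Let $m$ be the number of $r$-good sets, and sum Eq. 4 over them. Each non-zero coefficient occurs at most $\binom rL$ times, so Eq. 3 implies
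$$
\delta^2\ge2^{-L}m\Big/\binom rL. \tag{5}
$$

Now take $\Omega'=\Omega$. Each feature depends on at most $r$ items, so $c_B=0$ for $|B|>r$, and $m=\binom KL$. This proves the first inequality. The second holds because $(K-j)/(r-j)\ge K/r$ for $0\le j<L$. ∎

### A.2 Proofs of Theorem 2 and Corollary 3

The distortion is always at least $1$, so we may assume that $s\le K$.

Choose $\Omega'$ at random. Independently for each item, leave it free with probability $1/8$, and fix it to each of $0$ and $1$ with probability $7/16$. A feature *survives* if it is not identically zero on $\Omega'$. Let $k$ denote the number of its free items. For a generalised itemset of size $b$, independence gives
$$
\operatorname E\big[4^k\,\mathbf 1(\text{the feature survives})\big]=\left(\frac48+\frac7{16}\right)^b\le1. \tag{6}
$$

Call a set of $L$ free items *spoiled* if all of them belong to one surviving feature with $k>s$. Such a feature spoils
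$$
\binom kL\le2^{k-1}\le4^k2^{-s-1}
$$
sets. By Eq. 6 and the definition of $s$, the expected number of spoiled sets is at most
$$
N2^{-s-1}=\tfrac12\,8^{-L}\binom KL .
$$
The expected number of sets of $L$ free items is $8^{-L}\binom KL$. Hence we can fix $\Omega'$ so that at least $\frac128^{-L}\binom KL$ of these sets are not spoiled.

On $\Omega'$, every coordinate of $\phi$ is a linear combination of surviving features. Thus $c_B\ne0$ implies that $B$ consists of free items of one surviving feature. If $B$ also contains an unspoiled set, then this feature has $k\le s$, and so $|B|\le s$. In other words, unspoiled sets are $\lfloor s\rfloor$-good. Since $L\le\lfloor s\rfloor\le K$, Eq. 5 gives
$$
\delta^2\ge\tfrac12\,16^{-L}\binom KL\Big/\binom{\lfloor s\rfloor}L\ge\left(\frac K{32s}\right)^L .
$$
Theorem 2 follows, because $32^L\le M^5$.

In Corollary 3 the distortion is finite, so $N\ge N_0\ge2^L-1$. Therefore $s\le4\log(N+1)$. Since $M\le4^L$, Theorem 2 gives $K/(32s)\le16^\gamma$. These two inequalities prove the corollary. ∎

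### A.3 Proof of Theorem 4

**Claim.** *Let $f\ne0$ be $M$-sparse, and assume that its support has fewer than $2^{l+1}$ points. Then there is a set $U$ of at most $l$ items such that $\|f_U\|_\infty\ge(2M)^{-l}\|f\|_\infty$.*

We use induction on $l$. If $l=0$, then the support is a single point and we take $U=\emptyset$. Let $l\ge1$. By flipping items, we may assume that each item equals $1$ on at most half of the support.

Suppose that some $\omega\ne0$ has $|f(\omega)|\ge\|f\|_\infty/(2M)$. Choose $i$ with $\omega_i=1$, and define $f'(x)=x_if(x)$. The support of $f'$ has fewer than $2^l$ points, so the induction hypothesis gives a set $U'$ for $f'$. Every non-zero value of $f'_{U'}$ is a value of $f_{U'\cup\{i\}}$, and we take $U=U'\cup\{i\}$.

Otherwise $|f(0)|=\|f\|_\infty$, and the other absolute values sum to at most $\|f\|_\infty/2$. Then $U=\emptyset$ works. This proves the claim.

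Set $w=\max\{1,\lfloor(\log R)/L\rfloor\}$ and use $n=\lceil K/w\rceil$ blocks. Since $\log R<K$ and $L\le K$, we have $w\le K/L$, and so $L\le n\le K$. Let $v=\lfloor K/n\rfloor$. Each block has $v$ or $v+1$ items, and no block has more than $w$ items.

Let $\mathcal F$ be the block family. If $w=1$, then $|\mathcal F|=N_0\le N$. Otherwise $|\mathcal F|\le\binom nL2^{wL}\le\binom KLR=N$.

Let $f=p_1-p_2\neq0$ be $M$-sparse. Take $U$ from the claim with $l=L$, and let $V\supseteq U$ be a union of exactly $L$ blocks. We have $\hat f(\emptyset)=0$ and $\|f\|_\infty^2\ge\|f\|^2/M$. Hence Eqs. 1 and 2 give
$$
d_{CM}^2\ge2^{vL}\|f_V\|^2\ge2^{vL}M^{-2}(2M)^{-2L}\|f\|^2
$$
and
$$
d_{CM}^2\le|\mathcal F|M\|f\|^2\le\binom nL2^{(v+1)L}M\|f\|^2 .
$$
The squared distortion is therefore at most $\binom nL8^LM^{2L+3}$.

Finally, $n\le2K/w$ and $s\le(w+4)L\le5wL$, so $\binom nL\le(en/L)^L\le(32K/s)^L$. Since $256^L\le M^8$, the squared distortion is at most $M^{2L+11}(K/s)^L$. ∎

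Corollary 5 follows from Theorems 2 and 4.

### A.4 Proof of Lemma 6

We prove the lemma for all $M\ge1$ by induction on the number of items. With no items, $f_\emptyset=f$ and the inequality is clear.

Otherwise, let $f_0$ and $f_1$ be obtained by setting the last item to $0$ and to $1$. Let $M_0$ and $M_1$ be the sizes of their supports. Then $M_0+M_1\le M$, and $f_0+f_1$ is $M$-sparse. Let $U'$ be $U$ without the last item. If the last item belongs to $U$, then $\|f_U\|^2=\|(f_0)_{U'}\|^2+\|(f_1)_{U'}\|^2$. If it does not, then $f_U=(f_0+f_1)_{U'}$. The induction hypothesis gives
$$
2\operatorname E\|f_U\|^2\ge\frac{\|f_0\|^2}{M_0}+\frac{\|f_1\|^2}{M_1}+\frac{\|f_0+f_1\|^2}M ,
$$
where a term with $M_i=0$ is omitted.

By the Cauchy–Schwarz inequality, the first two terms sum to at least $(\|f_0\|+\|f_1\|)^2/M\ge\|f_0-f_1\|^2/M$. The lemma now follows from the identity $\|f_0-f_1\|^2+\|f_0+f_1\|^2=2\|f\|^2$. ∎

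### A.5 Proof of Lemma 7

Assume that $\|g\|=1$. Let $\Phi(\tau)=\operatorname E\|g_V\|^2$, where $V$ contains each item independently with probability $\tau$. Applying Lemma 6 to each $g_V$ shows that
$$
\Phi(\tau/2)\ge\Phi(\tau)/M. \tag{7}
$$
Call $\tau$ *dyadic* if $\tau=2^{-j}$ for an integer $j\ge0$. Since $\Phi(1)=1$ and $M<2^{L+1}$, Eq. 7 gives $\Phi(\tau)\ge\tau^{L+1}$ for dyadic $\tau$.

We will use the following tail bound twice. Let $W$ be any set of $n$ items outside which the points of the support vanish. Then
$$
\Phi(\tau)=\sum_{V\subseteq W}\tau^{|V|}(1-\tau)^{n-|V|}\|g_V\|^2 .
$$
For $\tau\le1/4$ we have $(1-\tau)/(1-2\tau)\le1+2\tau$. Hence a term with $|V|\ge k$ is at most $2^{-k}e^{2\tau n}$ times the corresponding term of $\Phi(2\tau)$. By Eq. 7,
$$
\sum_{V\subseteq W,\ |V|\ge k}\tau^{|V|}(1-\tau)^{n-|V|}\|g_V\|^2\le M2^{-k}e^{2\tau n}\,\Phi(\tau). \tag{8}
$$

Our first step is to lower the exponent from $L+1$ to $L$. We show that every dyadic $\tau$ satisfies
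$$
\Phi(\tau)\ge\frac{\tau^L}{48M^3}. \tag{9}
$$
Let $\sigma$ be dyadic with $1/(16M^2)<\sigma\le1/(8M^2)$. If $\tau\ge\sigma$, then $\Phi(\tau)\ge\sigma\tau^L$, and Eq. 9 holds.

Let $\tau<\sigma$. Since $g$ is narrow, we can choose $W$ with $n\le M$. Apply Eq. 8 at $\sigma$ with $k=L+1$. We have $2^{L+1}\ge M+1$ and $e^{2\sigma n}\le1+1/(2M)$. Thus the terms with $|V|>L$ make up at most the fraction $(M+\frac12)/(M+1)$ of $\Phi(\sigma)$, and the terms with $|V|\le L$ sum to at least
$$
\frac{\Phi(\sigma)}{2M+2}\ge\frac{\sigma^{L+1}}{3M}.
$$
Replacing $\sigma$ by $\tau$ multiplies each of the latter terms by at least $(\tau/\sigma)^L$. Hence $\Phi(\tau)\ge\sigma\tau^L/(3M)$, which proves Eq. 9.

Our second step is to fix the size of the marginal. Choose a dyadic $\tau$ with $t/(8K)<\tau\le t/(4K)$. Apply Eq. 8 with $W$ the set of all items and $k=t$. Since $t\ge12L$,
$$
M2^{-t}e^{t/2}\le M2^{-t/4}\le1/2 .
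$$
So the terms with $|V|<t$ sum to at least $\Phi(\tau)/2$.

Conditionally on $|V|<t$, extend $V$ at random to a set $U$ of $t$ items. By symmetry $U$ is uniform, and $\|g_V\|^2\le M\|g_U\|^2$ by Eq. 2. Using Eq. 9 and $8^L\le M^3$, we obtain
$$
\operatorname E\|g_U\|^2\ge\frac{\Phi(\tau)}{2M}\ge\frac{(t/K)^L}{96M^7}\ge M^{-14}(t/K)^L .
$$
This proves the lemma. ∎

### A.6 Proof of Theorem 8

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Let $Z_1,\dots,Z_J$ be independent random positive semidefinite matrices of a common order at most $M$. Assume that their eigenvalues are at most $M$ and that $\operatorname EZ_j\succeq\mu I$. Then the smallest eigenvalue of $\sum_jZ_j$ is below $J\mu/2$ with probability at most $Me^{-J\mu/(8M)}$.

**The family.** Take $c=2^{16}$ and set
$$
t=\left\lfloor\frac{\log R}{256}\right\rfloor,\qquad q=\frac Kt,\qquad\mu=M^{-14}q^{-L},\qquad J=\left\lceil M^{21}q^L\log K\right\rceil .
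$$
Since $cL\le\log R<K$, we have $t\ge256L$, $q\ge256$ and $t\ge s/1024$.

Let $U_1,\dots,U_J$ be independent uniformly random sets of $t$ items, and let $\mathcal F$ consist of all their non-empty subsets. We have $q^L\le(K/L)^L\le\binom KL$, and the assumption on $R$ gives $M^{22}\log K\le\sqrt R$. Therefore
$$
|\mathcal F|\le J2^t\le M^{22}q^L(\log K)2^t\le\binom KL\sqrt R\,\sqrt R=N .
$$

**The sets have small intersections.** For $i\ne j$, a union bound over the subsets of $U_i$ of size $\lceil t/4\rceil$ gives
$$
\Pr\big[|U_i\cap U_j|\ge t/4\big]\le2^tq^{-t/4}\le q^{-t/8}.
$$
We have $M\le4^L\le q^{L/4}$. We also have $t\le2^{t/4}\le q^{t/32}$, so $\log K\le qt\le q^{1+t/32}$. It follows that
$$
J\le M^{22}q^L\log K\le q^{8L+t/32}\le q^{t/16}.
$$
Hence $\binom J2q^{-t/8}<1/2$. With probability greater than $1/2$, all the pairwise intersections have fewer than $t/4$ items.

**The sets detect every narrow function.** Let $X$ be the support of a non-zero narrow function. It can be specified by listing $M$ items and $M$ binary vectors on those items, with repetitions allowed. Thus there are at most $K^M2^{M^2}$ choices for $X$.

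Let $Z_j$ be the matrix indexed by $X$ whose $(x,y)$ entry is $1$ if $x$ and $y$ agree on $U_j$, and $0$ otherwise. For $g$ supported in $X$ we have $g^TZ_jg=\|g_{U_j}\|^2$. So $Z_j$ is positive semidefinite, its eigenvalues are at most $M$ by Eq. 2, and $\operatorname EZ_j\succeq\mu I$ by Lemma 7.

Since $J\mu/(8M)\ge2M^2\log K$, the failure probabilities in the Chernoff bound sum, over all $X$, to at most
$$
MK^M2^{M^2}e^{-2M^2\log K}<1/2 .
$$
Here we used $2MK^M2^{M^2}\le K^{2M^2}$.

We can therefore fix $U_1,\dots,U_J$ so that their pairwise intersections have fewer than $t/4$ items and every narrow $g$ satisfies
$$
\sum_j\|g_{U_j}\|^2\ge\frac{J\mu}2\|g\|^2. \tag{10}
$$

**From narrow to sparse functions.** Let $f$ be $M$-sparse. There is a set $W$ of fewer than $M$ items that distinguishes all points of its support (Bondy, 1972). Indeed, while two points agree on $W$, add an item on which they differ. Each addition increases the number of distinct projections.

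Define $g$ by moving each point of the support, together with its value, to the point obtained by setting the items outside $W$ to $0$. Then $g$ is narrow and $\|g\|=\|f\|$. For every $U$, Eq. 2 gives $\|g_U\|^2=\|f_{U\cap W}\|^2\le M\|f_U\|^2$. Thus Eq. 10 implies
$$
\sum_j\|f_{U_j}\|^2\ge\frac{J\mu}{2M}\|f\|^2. \tag{11}
$$

**The distortion.** Eq. 1 counts each itemset once, even if it lies in many of the sets $U_j$. We therefore discard the small itemsets, using an uncertainty argument in the manner of Donoho and Stark (1989).

By Hoeffding's inequality, $U_j$ has at most $2^te^{-t/8}$ subsets with fewer than $t/4$ items. By Eq. 2, each such subset $B$ has $\hat f(B)^2\le M\|f_{U_j}\|^2$. Since $Me^{-t/8}\le1/2$, the identity in Eq. 2 leaves
$$
\sum_{B\subseteq U_j,\ |B|\ge t/4}\hat f(B)^2\ge2^{t-1}\|f_{U_j}\|^2 .
$$
An itemset with at least $t/4$ items lies in at most one $U_j$. Summing over $j$ and using Eqs. 1, 2 and 11, we obtain
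$$
\frac{J2^t\mu}{4M}\|f\|^2\le d_{CM}^2\le|\mathcal F|M\|f\|^2\le J2^tM\|f\|^2
$$
whenever $f=p_1-p_2$ is $M$-sparse. The squared distortion is thus at most
$$
\frac{4M^2}\mu=4M^{16}\left(\frac Kt\right)^L\le4M^{16}\,1024^L\left(\frac Ks\right)^L\le M^{28}\left(\frac Ks\right)^L .
$$
This proves the theorem. ∎
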